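# A Short Proof of the Equivalent Transformation of Disjunctive Linear Constraints in Petri Nets With Uncontrollable Transitions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Constraint transformation removes from a specification those markings from which uncontrollable transitions can violate it. Wang, You, Zhou, and Seatzu gave the exact transformation of a disjunction of linear constraints with nonnegative integer weights via one uncontrollable transition of an ordinary Petri net. They derive it for two constraints from a fixed-point algorithm and a case analysis on signs, and state the general case without proof. This paper proves it for any number of constraints by a single choice: take the constraint whose first violation comes last. First, the markings reached by firing one transition are described. Second, the theorem and its explicit inequalities are derived, with a necessary correction to one enabling condition for self-loops. Finally, the result is put in a form that can be transformed again via further transitions.

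*Index Terms*—Discrete event systems, Petri nets, linear constraints, equivalent transformation.

## Glossary of Symbols

| | |
|---|---|
| $\mathbb N$ | $\{0,1,2,\dots\}$ |
| $N$, $\mathcal M$ | an ordinary Petri net and the set of all its markings |
| $T_u$ | the uncontrollable transitions |
| $A(Q)$ | the admissible-marking set of $Q$ |
| $R_t(N,m)$ | the markings reached from $m$ by zero or more firings of $t$ |
| $\ell(m)$ | the number of times $t$ can fire in succession from $m$ |
| $Q_t$ | the transforming marking set of $Q$ via $t$ |
| $(\omega,k)$ | the linear constraint $\omega\cdot m\le k$ |
| $\varpi(t)$ | the change in $\omega\cdot m$ caused by firing $t$ |
| $\vee(W)$ | the disjunction of a finite set $W$ of constraints |
| $C_{i\to j}$ | the complementary-marking set from constraint $i$ to constraint $j$ |

## I. INTRODUCTION

An automated plant must be kept out of states in which a buffer overflows or a resource is overcommitted. In a Petri net model, such requirements are commonly written as linear constraints on markings [2]. When some transitions are uncontrollable, a supervisor must also avoid the legal markings from which those transitions can reach a forbidden one. The remaining markings are called admissible, and the purpose of constraint transformation is to describe them.

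Moody and Antsaklis [3] replace a constraint by a stronger one that a monitor can enforce, possibly at the cost of some admissible markings. Luo *et al.* [4] transform a constraint into a disjunction and then treat each member separately. Wang, Yang, and Zhou [5] show that this can still lose admissible markings.

Wang, You, Zhou, and Seatzu [1] identify what is lost at each step: the markings that leave one member of the disjunction only by entering another. Their main result is an exact formula for the transformation of a disjunction via one transition (Theorem 11 and Corollary 3 of [1], made explicit by Theorem 7 and Property 11). See also their later article [6]. Ma, Li, and Giua [7], [8] study a closely related composition of constraints, and show that a disjunction of linear constraints cannot always describe the admissible-marking set. Ma *et al.* [9] compute that set for weighted synchronization-free nets.

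The only earlier proof of the formula known to me is that of [1], and all comparisons below refer to its arXiv text. I have not compared against the full texts of [6]–[9]. For ordinary nets and constraints with nonnegative integer weights, this paper contributes the following:

1) A direct proof of the formula for any number of constraints, which uses no result of [1] (Theorem 2);

2) Short derivations of its explicit inequalities, one of which must be corrected when the transition has a self-loop (Theorem 1, Property 3, and Corollary 1); and

3) As a by-product, a form of the result that permits the follow-up transformation left open in [1] (Section IV-D).

The formula and the notions in it are due to [1]. The principle behind the present proof is classical: if finitely many half-lines cover an interval, then at most two of them do. This is Helly's theorem [10] in dimension one, applied to complements. The instance needed here is proved directly.

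Section II fixes the notation. Section III describes the repeated firing of a transition. Section IV proves the results, Section V illustrates them, and Section VI concludes.

## II. PRELIMINARIES

Let $N=(P,T,F)$ be an ordinary Petri net with finitely many places and transitions and with incidence matrix $[N]$. Its markings form the set $\mathcal M=\mathbb N^{P}$. The input and output places of a transition $t$ form the sets ${}^\bullet t$ and $t^\bullet$. The transition is enabled at $m$ if all its input places are marked. Its firing yields $m'=m+[N](\cdot,t)$, written $m[t\rangle m'$. Source transitions (${}^\bullet t=\varnothing$) and self-loops (${}^\bullet t\cap t^\bullet\ne\varnothing$) are allowed, and the net need not be bounded.

A *linear constraint* $(\omega,k)$, with $\omega\in\mathbb N^P$ and $k\in\mathbb Z$, describes the set $Q_{(\omega,k)}=\{m\in\mathcal M\mid\omega\cdot m\le k\}$. The *weight* of $t$ for this constraint is $\varpi(t)=\omega\cdot[N](\cdot,t)$. For a finite set $W$ of constraints, $Q_{\vee(W)}$ is the union of the sets that they describe.

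A constraint with $k<0$ holds at no marking and can be deleted from any disjunction. Hence $k\ge0$ is assumed throughout, without loss of generality. An empty disjunction describes $\varnothing$.

## III. TRANSFORMING MARKING SETS AND RUNS

### A. Transforming Marking Set

*Definition 1* [1]: Let $Q\subseteq\mathcal M$ and $t\in T_u$. The *admissible-marking set* $A(Q)$ consists of the markings from which every sequence of uncontrollable firings, including the empty one, stays in $Q$. The *transforming marking set* of $Q$ via $t$ is
$$Q_t=\{m\in\mathcal M\mid R_t(N,m)\subseteq Q\}.$$

We have $A(Q)\subseteq Q_t\subseteq Q$, and $A(Q)$ is closed under uncontrollable firings. Therefore $A(Q_t)=A(Q)$. In this sense, passing from $Q$ to $Q_t$ is an *equivalent* transformation.

### B. Run of a Marking

Fix $t\in T_u$. The *run* of a marking $m$ is the sequence
$$m_0=m,\ m_1,\ m_2,\ \dots,\qquad m_\lambda=m+\lambda[N](\cdot,t),$$
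continued for as long as $t$ can fire. Its members form $R_t(N,m)$. Let $\ell(m)\in\mathbb N\cup\{\infty\}$ be its number of firings.

Each firing removes one token from every place in ${}^\bullet t\setminus t^\bullet$ and leaves the self-loop places unchanged. Thus, with $\min\varnothing=\infty$,
$$\ell(m)=\min_{p\in{}^\bullet t}\ell_p(m),\qquad 
\ell_p(m)=\begin{cases}\infty& p\in t^\bullet\text{ and }m(p)>0,\\ m(p)&\text{otherwise.}\end{cases}\tag{1}$$

*Property 1:* If a run leaves $Q_{(\omega,k)}$, then $\varpi(t)>0$, and the run is inside that set at all earlier steps. If a run enters $Q_{(\omega,k)}$, then $\varpi(t)<0$, and the run is outside that set at all earlier steps and inside it at all later ones.

*Proof:* The quantity $\omega\cdot m_\lambda=\omega\cdot m+\lambda\varpi(t)$ is monotone in $\lambda$. ∎

## IV. LINEAR CONSTRAINT TRANSFORMATION

### A. Existing Proof [1]

The argument in [1] starts from an algorithm that computes $(Q_1\cup Q_2)_t$ by alternately enlarging two marking sets (Algorithm 2 there). Its correctness is argued by a three-case contradiction under a finiteness hypothesis (Theorem 6). The algorithm is then traced for three sign patterns of the weights (Theorems 8–10), which together give the formula for two constraints (Theorem 11). The formula for $n$ constraints (Corollary 3) is stated without proof. It does not follow by simply repeating the two-constraint formula, since the result of that formula need not be a disjunction of linear constraints.

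The proof below replaces this whole chain by Theorem 2, which depends on Property 1 only. The algorithm for general marking sets is not needed and is not treated here.

### B. Transformation of One Linear Constraint

*Definition 2* [1]: Let $\varpi(t)>0$ and $p\in{}^\bullet t$. The constraint $\rho((\omega,k),t,p)$ is obtained from $(\omega,k)$ by changing the weight of $p$ to $\omega(p)+\varpi(t)$ if $p\notin t^\bullet$, and to $k+1$ if $p\in t^\bullet$. Put
$$\varrho((\omega,k),t)=\begin{cases}\{(\omega,k)\}&\varpi(t)\le0,\\ \{\rho((\omega,k),t,p)\mid p\in{}^\bullet t\}&\varpi(t)>0.\end{cases}$$

*Theorem 1:* $(Q_{(\omega,k)})_t=Q_{\vee(\varrho((\omega,k),t))}$.

*Proof:* If $\varpi(t)\le0$, no run leaves $Q_{(\omega,k)}$. If $\varpi(t)>0$, the run of $m$ stays in $Q_{(\omega,k)}$ exactly when $\omega\cdot m+\varpi(t)\ell(m)\le k$. By (1), this means that
$$\omega\cdot m+\varpi(t)\ell_p(m)\le k\quad\text{for some }p\in{}^\bullet t.$$
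For $p\notin t^\bullet$, this inequality is $\rho((\omega,k),t,p)$. For $p\in t^\bullet$, it says that $m(p)=0$ and $\omega\cdot m\le k$, which is what giving $p$ the weight $k+1$ expresses. ∎

### C. Transformation of a Disjunction of Linear Constraints

Let $W=\{(\omega_1,k_1),\dots,(\omega_n,k_n)\}$. Write $Q_i=Q_{(\omega_i,k_i)}$, $Q=Q_{\vee(W)}$, and
$$E=\{(i,j)\mid\varpi_i(t)>0,\ \varpi_j(t)<0\}.$$

*Definition 3* [1]: The *complementary-marking set* $C_{i\to j}$ consists of the markings $m\in Q_i\setminus Q_j$ whose run contains a step $m'[t\rangle m''$ with $m'\in Q_i$ and $m''\in Q_j\setminus Q_i$.

Definition 9 of [1] also requires $m\notin(Q_i)_t$, which is implied by $m''\notin Q_i$.

*Property 2:* $C_{i\to j}=\varnothing$ unless $(i,j)\in E$.

*Proof:* Such a run leaves $Q_i$ and enters $Q_j$, so Property 1 applies. ∎

*Theorem 2 (main theorem):*
$$Q_t=\bigcup_{i=1}^n(Q_i)_t\ \cup\bigcup_{(i,j)\in E}C_{i\to j}.\tag{2}$$

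*Proof:* Since $Q_i\subseteq Q$, we have $(Q_i)_t\subseteq Q_t$. If $m\in C_{i\to j}$, then by Property 1 its run lies in $Q_i$ up to $m'$ and in $Q_j$ from $m''$ on. Hence $m\in Q_t$.

Conversely, let $m\in Q_t$ belong to no $(Q_i)_t$, so that every constraint is violated somewhere on the run of $m$. *Choose a constraint $i$ whose first violation comes last*, say at $m_\lambda$. Since $m$ satisfies some constraint, $\lambda\ge1$. Thus $m,m_{\lambda-1}\in Q_i$ and $m_\lambda\notin Q_i$.

Since $m\in Q_t$, the marking $m_\lambda$ lies in some $Q_j$. By the choice of $i$, constraint $j$ has been violated before $m_\lambda$. So the run enters $Q_j$, and $m\notin Q_j$ by Property 1. The step $m_{\lambda-1}[t\rangle m_\lambda$ now shows that $m\in C_{i\to j}$, and $(i,j)\in E$ by Property 2. ∎

It remains to write Definition 3 as inequalities. For $\varpi_i(t)>0$, put $n_i=\lfloor k_i/\varpi_i(t)\rfloor+1$.

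*Property 3:* For $(i,j)\in E$, the set $C_{i\to j}$ is described by $\bigvee_{\lambda=1}^{n_i}\Delta_{ij\lambda}$, where $\Delta_{ij\lambda}$ is the conjunction
$$\begin{cases}
m(p)\ge\lambda\ \ (p\in{}^\bullet t\setminus t^\bullet),\qquad m(p)\ge1\ \ (p\in{}^\bullet t\cap t^\bullet)\\
\omega_j\cdot m>k_j\\
\omega_i\cdot m+(\lambda-1)\varpi_i(t)\le k_i\\
\omega_i\cdot m+\lambda\varpi_i(t)>k_i\\
\omega_j\cdot m+\lambda\varpi_j(t)\le k_j.
\end{cases}\tag{3}$$

*Proof:* For $\lambda\ge1$, the five lines say, in order, that $\lambda\le\ell(m)$, $m\notin Q_j$, $m_{\lambda-1}\in Q_i$, $m_\lambda\notin Q_i$, and $m_\lambda\in Q_j$. The third line implies $m\in Q_i$. It also implies $\lambda\le n_i$, because $\omega_i\cdot m\ge0$. ∎

Substituting Theorem 1 and Property 3 into (2) gives the explicit form of the main theorem.

*Corollary 1:* The set $Q_t$ is described by
$$\bigvee_{i=1}^n\vee\big(\varrho((\omega_i,k_i),t)\big)\ \ \vee\bigvee_{(i,j)\in E}\ \bigvee_{\lambda=1}^{n_i}\Delta_{ij\lambda},\tag{4}$$
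and it has the same admissible-marking set as $Q$.

*Remark:* Theorem 2 is Corollary 3 of [1]. With Property 2, the case $n=2$ gives Theorems 10 and 11 there. The case $E=\varnothing$ gives Theorems 8 and 9 and Corollaries 1 and 2 there. The proofs of Theorem 2 and Properties 1 and 2 use only that firing $t$ adds a fixed vector. Hence (2) also holds for weighted arcs and for constraints with arbitrary real coefficients.

*Remark:* Property 11 of [1] requires $m(p)\ge\lambda$ for every input place. This agrees with (3) when $t$ has no self-loop. Otherwise it can omit markings of $Q_t$, as Example 1 shows.

### D. Follow-up Transformation

The proof of the main theorem is complete. This subsection concerns a question left open in [1]: how to transform (4) via another transition.

Call an expression *positive* if it is built from finitely many linear constraints, with nonnegative weights as above, using $\wedge$ and $\vee$ only.

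*Corollary 2:* In (4), each $\Delta_{ij\lambda}$ can be replaced by the positive expression
$$\omega_i\cdot m\le k_i-(\lambda-1)\varpi_i(t)\ \ \wedge\ \ \omega_j\cdot m\le k_j-\lambda\varpi_j(t).\tag{5}$$

*Proof:* Expression (5) consists of two lines of (3), so no marking is lost. If $m$ satisfies (5), its run lies in $Q_i$ at all steps before $\lambda$ and in $Q_j$ at all steps from $\lambda$ on. Hence $m\in Q_t$. ∎

*Theorem 3:* Let a legal-marking set $\mathcal L$ be given by a positive expression. Start with $Q=\mathcal L$, and replace $Q$ by $Q_t$ as long as $Q_t\ne Q$ for some $t\in T_u$. For any order of the transitions, this procedure is effective and stops with a positive expression for $A(\mathcal L)$.

*Proof:* Write the current expression as a conjunction of disjunctions. Definition 1 gives $(Q\cap Q')_t=Q_t\cap Q'_t$, so applying Corollary 2 to each disjunction yields a positive expression for $Q_t$. Let $K$ be the largest bound in the expressions for $Q$ and $Q_t$. Capping the token counts at $K+1$ changes the truth of none of their constraints, so testing $Q_t=Q$ is a finite check.

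Suppose the procedure produces an infinite chain $Q^1\supsetneq Q^2\supsetneq\cdots$, and pick $x_r\in Q^r\setminus Q^{r+1}$. Dickson's lemma [11] states that every infinite sequence in $\mathbb N^P$ has terms $x_r\le x_s$, componentwise, with $r<s$. Now $x_s\in Q^{r+1}$, and a set given by a positive expression is downward closed. Hence $x_r\in Q^{r+1}$, a contradiction.

The final set $Q$ is closed under uncontrollable firings. Since every step preserves the admissible-marking set, $Q=A(Q)=A(\mathcal L)$. ∎

*Remark:* The termination argument is the standard one from backward coverability analysis [12], which already shows that $A(\mathcal L)$ is computable. Disjunctions of conjunctions of constraints are also used for this problem by Ma, Li, and Giua [8]. The point here is only that the transformation of [1] can be iterated in the form (5). No bound on its cost is claimed.

## V. EXAMPLES

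**Example 1:** Let ${}^\bullet t=\{p_1,p_3\}$ and $t^\bullet=\{p_2,p_3\}$, and write $m=(x,y,z)$. Let $Q_1$ be given by $y\le1$ and $Q_2$ by $x\le1$. Then $E=\{(1,2)\}$ and $n_1=2$. By Corollary 2, $Q_t$ is described by
$$x+y\le1\ \vee\ y+2z\le1\ \vee\ x\le1\ \vee\ (y\le1\wedge x\le2)\ \vee\ (y\le0\wedge x\le3).$$

The run of $(3,0,1)$ is
$$(3,0,1),\ (2,1,1),\ (1,2,1),\ (0,3,1).$$
Constraint 2 is first violated at step 0 and constraint 1 at step 2. The proof of Theorem 2 therefore selects $i=1$, $\lambda=2$, and $j=2$. This marking satisfies no disjunct of (4) other than $\Delta_{1,2,2}$. The condition printed in [1] would require $z\ge2$ in that disjunct and so would exclude it.

**Example 2:** Add a place $p_4$, holding $w$ tokens, and an uncontrollable transition $t'$ that moves a token from $p_4$ to $p_1$. The set $Q_t$ of Example 1 can be written as
$$(x\le1\vee y\le1)\ \wedge\ (x\le1\vee x+y\le3\vee z\le0).$$
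For $t'$, both disjunctions have $E=\varnothing$. Transforming each of them gives
$$(x+w\le1\vee y\le1)\ \wedge\ (x+w\le1\vee x+w+y\le3\vee z\le0).$$
This says that $(x+w,y,z)$ belongs to the set $Q_t$ of Example 1, a condition preserved by both $t$ and $t'$. Hence it describes the entire admissible-marking set.

## VI. CONCLUSION

While one transition fires repeatedly, each linear constraint changes its truth value at most once. So if a run stays in a disjunction, either one constraint holds throughout, or the constraint whose first violation comes last hands over to a second one that holds from then on. This proves the transformation theorem of [1] for any number of constraints. Keeping only the two inequalities that express the handover gives a result that can be transformed again. Keeping the expressions small under repeated transformation is a separate problem that is not addressed here.
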